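# Short proofs that the Voting algorithm is robust to noise on OneMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aishwaryaprajna and Rowe showed that the Voting algorithm solves OneMax under five models of noise. We give short, self-contained proofs of all five results, starting from one exact formula for the bias of a bit of a tournament winner. For prior noise, which strikes with probability $p$ and then flips each bit with probability $q$, a change of variables replaces their case analysis and shows that the noise multiplies the bias by exactly $1-2pq$. Hence $O(n\ln n/(1-2pq)^2)$ evaluations suffice with high probability whenever $pq<1/2$. The proofs also cover all independent, identically distributed additive noise of finite variance, and comparison errors of any probability below $1/2$.

*Keywords:* Voting, Noise, Runtime analysis

## 1. Introduction

A black box optimiser learns about its objective function only by querying an oracle, and its runtime is the number of queries it makes. In the OneMax problem, the value of a string in $\{0,1\}^n$ is the number of positions at which it agrees with a hidden target. The problem is easy when the answers are exact, which makes it a standard test of how algorithms cope when they are not.

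Simple hill-climbers cope badly. The (1+1)EA needs super-polynomial time once a bit is flipped before evaluation with probability $\omega(\log n/n)$ [3]. Populations help against such noise [4,8] and against partial evaluation [7]. Additive noise has been handled using the compact genetic algorithm [5], paired crossover [6] and multi-parent crossover [9].

The Voting algorithm of Rowe and Aishwaryaprajna [2] holds $\mu$ tournaments between pairs of random strings and takes a bitwise majority of the winners. In [1], the same authors show that it is robust in five models, defined fully in Section 3:

- *Posterior noise:* a random number of variance $\sigma^2$ is added to the value.
- *Prior noise:* with probability $p$, the string is mutated at rate $q$ before evaluation.
- *Random bits:* each bit is counted with probability $d$.
- *Random subset:* the two strings are compared on $s$ random positions.
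- *Deceptive oracle:* a comparison is reversed with probability $l$.

We reprove these results, each in a form at least as strong as the original (Table 1). As in those theorems, strings are sampled uniformly and the tournaments are independent.

**Table 1.** Sufficient numbers $\mu$ of tournaments. Here $L=(c+1)\ln n$, and the last column gives failure probability at most $n^{-c}$.

| Model | Result in [1] | This paper |
|---|---|---|
| Posterior | Theorem 4: $O(n\ln n)$ if $\sigma^2\le 3n/8$; otherwise $O(\sigma^2\ln n)$ for unimodal noise | $228(n+4\sigma^2)L$ for any finite $\sigma^2$ |
| Prior | Theorem 5: $O(n\ln n)$ if $q\le1/3$ and $p<1$ | $8nL/(1-2pq)^2$ if $pq<1/2$ |
| Random bits | Theorem 6: $32nL/d^2$ | $8\min\{n,1+2nd\}L/d^2$ |
| Random subset | Theorem 7: $32n^2L/s$ | $8n^2L/s$ |
| Deceptive oracle | Theorem 8: $O(n\ln n/(1-7l)^2)$ if $l<1/7$ | $8nL/(1-2l)^2$ if $l<1/2$ |

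The only earlier proofs we know of are those in [1,2]. The longest in [1] concerns prior noise. It has four cases, according to which strings are mutated, and three of them are divided further according to which bits flip. Favourable and unfavourable cases are then weighed against each other, using both lower and upper bounds on binomial coefficients. The deceptive oracle needs a similar pair of estimates. The result on random bits relies on an external inequality for sums of squared Bernstein polynomials [14].

None of these steps is needed. Prior noise and the deceptive oracle each multiply the noiseless bias by a factor that can be read off directly. Random bit evaluation reduces to the noiseless calculation on fewer bits. Posterior noise needs only a pigeonhole argument, whatever the size of the variance.

Several ingredients come from earlier work. The reduction to a single bit, the conditioning on that bit in both strings, the use of the central binomial coefficient and the argument of Section 3.4 are from [1,2]. The closest precedent for our treatment of prior noise is due to Antipov, Doerr and Ivanova [8], who study the true offspring of an evolutionary algorithm conditional on its noisy version. We reverse the noise in the same way, and uniform sampling makes the reversal especially simple. The resulting damping factors are familiar from the noise operator on Boolean functions [10] and from learning with classification noise [11]. The pigeonhole argument for two independent copies of a variable is standard (see [12] for related inequalities), as is conditioning on the number of contributing positions (compare [5]).

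## 2. The Voting algorithm

By symmetry we take the target to be $1^n$, so that OneMax is $|x|=\sum_i x_i$. We write $f$ for the value reported by the oracle.

**Algorithm 1 (Voting [2]).**

1. Repeat $\mu$ times, independently: draw $x,y\in\{0,1\}^n$ independently and uniformly, and store the winner $z$, which is $x$ if $f(x)>f(y)$ and $y$ otherwise.
2. In each position, output the majority value among the stored strings, settling a tied vote with a fair coin.

The runtime is $2\mu$ evaluations. In the theorems we assume $n\ge2$ and $c>0$, and we say that the algorithm *succeeds* if it outputs $1^n$. The *bias* of position $k$ is
$$\beta_k=\Pr(z_k=1)-\tfrac12 .$$

**Lemma 1.** *If $\beta_k\ge\delta>0$ for all $k$, and $\mu\ge (c+1)\ln n/(2\delta^2)$, then the algorithm succeeds with probability at least $1-n^{-c}$.*

**Proof.** Hoeffding's inequality [13] states that a sum of $\mu$ independent $\{0,1\}$-valued variables is at least $\mu\delta$ below its mean with probability at most $e^{-2\mu\delta^2}$. So position $k$ receives at most $\mu/2$ ones with probability at most $n^{-(c+1)}$. Sum over the $n$ positions. ∎

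It remains to find the bias. In the next lemma, $X$ and $Y$ are the contributions of everything other than bit $k$. The variables $a$ and $b$ record whether bit $k$ is counted, and both equal $1$ except in Section 3.3.

**Lemma 2.** *Suppose that $f(x)=X+ax_k$ and $f(y)=Y+by_k$, where $X,Y$ are real random variables, $a,b\in\{0,1\}$ both have mean $d$, and $X,Y,a,b,x_k,y_k$ are independent. Then*
$$\beta_k=\frac d4\,\Pr(-1<X-Y\le1).$$

**Proof.** Put $D=X-Y$. For $(x_k,y_k)=(0,0),(1,1),(1,0),(0,1)$, the probability that $z_k=1$ is respectively
$$0,\qquad 1,\qquad \Pr(D>-a),\qquad \Pr(D\le b)=\Pr(D\le a).$$
At least one of the events $D>-a$ and $D\le a$ always occurs. Both occur exactly when $a=1$ and $-1<D\le1$. The four probabilities therefore sum to $2+d\Pr(-1<D\le1)$. Divide by four. ∎

**Lemma 3.** *Without noise, for every $n\ge1$, all positions have the same bias $B_n$, and $B_n\ge 1/(4\sqrt n)$.*

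**Proof.** Apply Lemma 2 with $d=1$, $X=\sum_{i\ne k}x_i$ and $Y=\sum_{i\ne k}y_i$. The variable $X+(n-1-Y)$ counts the heads in $2n-2$ fair tosses, so
$$4B_n=\Pr(X-Y\in\{0,1\})=\frac{\binom{2n-2}{n-1}+\binom{2n-2}{n}}{4^{n-1}}=\frac{2}{4^n}\binom{2n}{n}\ge\frac1{\sqrt n}. \tag{1}$$
The last step is the usual estimate
$$\frac{2}{4^n}\binom{2n}{n}=\prod_{j=2}^n\Bigl(1-\frac1{2j}\Bigr)\ge\prod_{j=2}^n\sqrt{1-\frac1j}=\frac1{\sqrt n}.\qquad ∎$$

Lemmas 1 and 3 give the noiseless result at once.

**Theorem 1.** *Without noise, the algorithm succeeds with probability at least $1-n^{-c}$ if $\mu\ge8(c+1)n\ln n$.*

## 3. The Voting algorithm on noisy OneMax

In each model we bound the bias. The stated value of $\mu$ then follows from Lemma 1.

### 3.1. Posterior noise

The oracle returns $|x|+\eta$, where $\eta$ is drawn afresh from a fixed distribution, independently of $x$.

**Theorem 2.** *For any noise distribution of finite variance $\sigma^2$, the algorithm succeeds with probability at least $1-n^{-c}$ if $\mu\ge228(c+1)(n+4\sigma^2)\ln n$.*

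**Proof.** Let $t=\sqrt{n+4\sigma^2}$. In Lemma 2, $X$ and $Y$ are independent copies of $\sum_{i\ne k}x_i+\eta$, whose variance is at most $t^2/4$. By Chebyshev's inequality, $|X-\mathrm EX|<t$ with probability at least $3/4$.

Cover this range by $m=\lceil2t\rceil\le3t$ disjoint half-open intervals of length one, and let $\pi_j$ be the probability that $X$ lies in the $j$th. Two points of the same interval differ by less than one. Hence, by the Cauchy–Schwarz inequality,
$$4\beta_k\ge\sum_j\pi_j^2\ge\frac1m\Bigl(\sum_j\pi_j\Bigr)^2\ge\frac{3}{16t}.$$
Take $\delta=3/(64t)$ in Lemma 1. ∎

This covers both regimes of [1, Theorem 4], and does not require unimodality.

### 3.2. Prior noise

The oracle returns $|x\oplus u|$ for a fresh random mask $u$, independent of $x$. With probability $1-p$ the mask is all zeros. Otherwise its bits are independently $1$ with probability $q$. The algorithm does not see the mask, and it stores the winner in its original form. The only property of the mask distribution that we use is $\Pr(u_k=1)=pq$.

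**Theorem 3.** *Under prior noise, $\beta_k=(1-2pq)B_n$. If $pq<1/2$, the algorithm succeeds with probability at least $1-n^{-c}$ provided that*
$$\mu\ge\frac{8(c+1)\,n\ln n}{(1-2pq)^2}.$$

**Proof.** Let $u,v$ be the masks applied to $x,y$, and put $x'=x\oplus u$ and $y'=y\oplus v$. Whatever the values of the masks, the pair $(x',y')$ is uniform. So it is uniform and *independent of $(u,v)$*.

The oracle thus holds a noiseless tournament between $x'$ and $y'$, whose winner $z'$ has bias $B_n$. The stored string $z$ is $z'\oplus u$ if $x'$ wins, and $z'\oplus v$ otherwise. Fixing $(x',y')$ determines both $z'$ and which mask is used, and leaves the distribution of the masks unchanged. So $z_k$ is obtained by flipping $z'_k$ with probability $pq$, independently of $z'$. Therefore
$$\beta_k=(1-pq)B_n-pq\,B_n=(1-2pq)B_n .$$
Now apply Lemmas 3 and 1. ∎

If $q\le1/3$ then $1-2pq\ge1/3$, so $\mu=\lceil72(c+1)n\ln n\rceil$ suffices for every $p\in[0,1]$. This proves [1, Theorem 5], with a constant that does not depend on $p$.

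The condition $pq<1/2$ cannot be relaxed. If it fails then $\beta_k\le0$, and each output bit is wrong with probability at least $1/2$, however large $\mu$ is.

### 3.3. Partial evaluation of random bits

The two strings receive the values $\sum_i a_ix_i$ and $\sum_i b_iy_i$. All the $a_i,b_i\in\{0,1\}$ are independent of each other and of the strings, and have mean $d\in(0,1]$.

**Theorem 4.** *Let $N=\min\{n,1+2nd\}$. Under random bit evaluation, $\beta_k\ge d/(4\sqrt N)$. The algorithm succeeds with probability at least $1-n^{-c}$ if $\mu\ge8(c+1)N\ln n/d^2$.*

**Proof.** In Lemma 2 we have $X-Y=\sum_{i\ne k}(a_ix_i-b_iy_i)$. Put $\theta=d(2-d)\le1$. Each term takes each of the values $\pm1$ with probability $\frac d2(1-\frac d2)=\theta/4$, and is otherwise zero. It is therefore distributed as a term that equals $x_i-y_i$ with probability $\theta$ and is deleted otherwise.

If $J$ terms survive, their sum is distributed as the noiseless difference in (1) for strings of length $J+1$. Since $\mathrm EJ=(n-1)\theta$, (1) and Jensen's inequality give
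$$\beta_k\ge\frac d4\,\mathrm E\Bigl[\frac1{\sqrt{J+1}}\Bigr]\ge\frac{d}{4\sqrt{1+(n-1)\theta}}\ge\frac d{4\sqrt N}.$$
Apply Lemma 1. ∎

As $N\le n$, this contains [1, Theorem 6]. For $d\ge1/n$, it improves the runtime bound from $O(n\ln n/d^2)$ to $O(n\ln n/d)$.

### 3.4. Partial evaluation on a random subset

Each tournament draws a uniformly random set $S$ of $s$ positions, where $1\le s\le n$, and scores both strings on $S$ only.

**Theorem 5.** *Under random subset evaluation, $\beta_k=(s/n)B_s$. The algorithm succeeds with probability at least $1-n^{-c}$ if $\mu\ge8(c+1)(n^2/s)\ln n$.*

**Proof.** Condition on $S$, as in [1]. If $k\in S$, which has probability $s/n$, the tournament is a noiseless one on $s$ bits and the bias is $B_s$. If $k\notin S$, the outcome is independent of $(x_k,y_k)$ and the bias is zero. Thus $\beta_k=(s/n)B_s\ge\sqrt s/(4n)$, and Lemma 1 applies. ∎

### 3.5. The deceptive oracle

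The oracle now names the winner. When $|x|\ne|y|$, it names the worse string with probability $l$, independently of the strings. When $|x|=|y|$, it picks one without regard to their bits.

**Theorem 6.** *With a deceptive oracle, $\beta_k=(1-2l)B_n$. If $l<1/2$, the algorithm succeeds with probability at least $1-n^{-c}$ provided that $\mu\ge8(c+1)n\ln n/(1-2l)^2$.*

**Proof.** Given a tie, $x$ and $y$ have the same distribution, so the rule for ties does not affect the distribution of $z$. We may therefore take $z$ to be the noiseless winner with probability $1-l$ and the noiseless loser with probability $l$.

The $k$th bits of the winner and the loser add up to $x_k+y_k$, which has mean $1$. So the loser has bias $-B_n$, and $\beta_k=(1-l)B_n-lB_n$. Apply Lemmas 3 and 1. ∎

Since $1-2l\ge1-7l$, this contains [1, Theorem 8].

## 4. Conclusions

All five robustness results of [1] follow from the formula of Lemma 2 and a few lines of argument for each model. In three of the models, the bias is an exact multiple of a noiseless bias. This removes the case analysis and the upper bounds on binomial coefficients. It also shows that the restrictions $q\le1/3$ and $l<1/7$ can be replaced by $pq<1/2$ and $l<1/2$, the points at which the bias vanishes. The argument for prior noise depends on uniform sampling, so it does not apply as it stands to algorithms that adapt their sampling distribution.
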